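# Exact Deterministic Bounds and Sharp Constants for Cake Cutting and Sorting in Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the number of queries that a deterministic protocol needs to divide a cake proportionally among $n$ players in $k$ rounds. For every $n$ and $k$ the answer is an explicit number $Q(n,k)$, equal to $kn(n^{1/k}-1)$ when $n$ is a perfect $k$-th power. The protocol of Brânzei, Paparas, and Recker attains it with suitable group sizes.

The lower bound holds even if pieces may be disconnected, queries may concern arbitrary measurable sets, and each player only needs some fixed positive value. In particular, the Even–Paz protocol is exactly optimal among deterministic protocols for every $n$. For chores, and for nearly uniform valuations, $Q(n,k)$ is optimal up to an additive $n$.

We then study expected cost with success probability $p$, for connected pieces and queries measured from the left end of the cake. For fixed $k$ and $p$, the complexity is

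- $(p+o(1))\,kn^{1+1/k}$ for randomized protocols on a worst case input; and
- $(p^{1-1/k}+o(1))\,kn^{1+1/k}$ for deterministic protocols on a worst case input distribution.

For sorting with three-way rank queries, both quantities are multiplied by $2^{-1/k}$. Thus both problems have a gap of $p^{-1/k}$ between distributional and randomized complexity, which is unbounded as $p\to0$.

## 1 Introduction

We ask how far the known algorithms for cake cutting and sorting in rounds can be improved.

A cake $[0,1]$ is to be divided among $n$ players with private valuations, so that each receives at least $1/n$ of her value for the whole. A protocol interacts with the players in $k$ rounds. The queries of a round may depend only on answers from earlier rounds.

Brânzei, Paparas, and Recker [BPR20] gave a protocol with about $kn^{1+1/k}$ queries. They reduced sorting with rank queries to cake cutting with connected pieces, and proved a deterministic lower bound of $\frac{k}{2e}n^{1+1/k}-kn$. This leaves room for savings from a better protocol, from disconnected pieces, or from richer queries. We show that none of these saves a single query for deterministic protocols, once the group sizes in their protocol are tuned.

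**Connections to distributional complexity.** The same paper compares the expected cost of randomized algorithms on a worst case input with that of deterministic algorithms on a worst case distribution. For unordered search in $k$ rounds with success probability $p$, their ratio tends to $1+\frac{(k-1)(1-p)}{k+1}$. This is below $2$ and increases with $k$. We compute the ratio for cake cutting and sorting themselves. Here it is $p^{-1/k}$, which can be arbitrarily large and decreases with $k$.

### 1.1 Our results

**Notation.** Let $n\ge2$ and $k\in\{1,2,\dots\}\cup\{\infty\}$, where $k=\infty$ puts no limit on rounds. We write $|S|$ for the length of $S\subseteq[0,1]$. Player $i$ has a density $v_i\ge0$ of integral $1$, and $V_i(S)=\int_Sv_i$.

An allocation is a partition $A_1,\dots,A_n$ of $[0,1]$ into measurable sets. It is *connected* if each $A_i$ is an interval, and *proportional* if $V_i(A_i)\ge1/n$ for all $i$. For *chores*, proportional means $V_i(A_i)\le1/n$.

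**Definition 1 (Queries).** The *prefix queries* are $\mathrm{Eval}_i(y)=V_i([0,y])$ and $\mathrm{Cut}_i(\alpha)$, the least $y$ with $V_i([0,y])=\alpha$. The *general queries* are the following.

- An evaluation returns $V_i(B)$ for a given measurable set $B$.
- A cut specifies $\alpha\in[0,1]$ and nested measurable sets $(B_t)_{0\le t\le\ell}$ with $|B_t|=t$. It returns the least $t$ with $V_i(B_t)=\alpha$, or reports that none exists.

The model of [BPR20] uses prefix queries, with evaluations and output restricted to earlier cut points. Our cake cutting protocols use only prefix cuts and obey these restrictions. General queries include Robertson–Webb queries on arbitrary intervals.

#### 1.1.1 Deterministic protocols

For an integer $s\ge0$, let $P(s)$ be the maximum of $\prod_t(q_t+1)$ over nonnegative integers $q_1,\dots,q_k$ with sum $s$. For $k=\infty$, set $P(s)=2^s$. Given $n$, define $s$ and $z$ by
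$$P(s)\le n<P(s+1),\qquad z=\lfloor s/k\rfloor+1,$$
where $z=1$ if $k=\infty$. Let
$$Q(n,k)=ns+(z+1)\bigl(n-P(s)\bigr).$$
If $n=m^k$ for an integer $m$, then $Q(n,k)=kn(m-1)$. For fixed $k$, we have $Q(n,k)=kn^{1+1/k}-O(n)$.

**Theorem 1 (Cake cutting, deterministic protocols).** *For all $n$ and $k$, a deterministic $k$-round protocol finds a connected proportional allocation with $Q(n,k)$ prefix cuts. Conversely, let $0<\varepsilon\le1/n$. Every deterministic $k$-round protocol with general queries that always gives each player value at least $\varepsilon$ makes at least $Q(n,k)$ queries in the worst case.*

**Corollary 1 (Fully adaptive cake cutting).** *The deterministic query complexity of proportional cake cutting is exactly $n\lceil\log_2n\rceil-2^{\lceil\log_2n\rceil}+n$, with or without connectivity.*

This is $Q(n,\infty)$. It solves $T(n)=n+T(\lfloor n/2\rfloor)+T(\lceil n/2\rceil)$ with $T(1)=0$, so it is the cost of the Even–Paz protocol [EP84] implemented with prefix cuts.

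**Theorem 2 (Chores and nearly uniform valuations).** *Let $0<\delta<1$. Suppose a deterministic $k$-round protocol with general queries divides a cake, or a chore, proportionally whenever all densities lie in $[1-\delta,1+\delta]$. Its worst case cost on such inputs is at least $ns>Q(n,k)-n$. For chores too, $Q(n,k)$ prefix cuts suffice on all inputs.*

The two bounds coincide when $n=P(s)$, for example when $n$ is a perfect $k$-th power.

#### 1.1.2 Randomized and distributional complexity

**Definition 2.** In $\mathrm{cake}_{n,k}$, the task is to find a connected proportional allocation with prefix queries in $k$ rounds. In $\mathrm{sort}_{n,k}$, the task is to find a hidden permutation $\pi$ of $[n]$ in $k$ rounds. A query $(i,j)$ reports whether the rank $\pi(i)$ is less than, equal to, or greater than $j$.

Let $\mathcal R_{1-p}$ be the least worst case expected cost of a randomized algorithm that succeeds with probability at least $p$ on every input. Let $\mathcal D_{1-p}$ be the supremum, over input distributions, of the least expected cost of a deterministic algorithm that succeeds with probability at least $p$ on that distribution.

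**Theorem 3 (Fixed number of rounds).** *Fix a finite $k$ and $p\in(0,1]$. Put $c=1$ for $f=\mathrm{cake}$ and $c=2$ for $f=\mathrm{sort}$. As $n\to\infty$,*
$$\mathcal R_{1-p}(f_{n,k})=(p+o(1))\,kn(n/c)^{1/k},\qquad \mathcal D_{1-p}(f_{n,k})=(p^{1-1/k}+o(1))\,kn(n/c)^{1/k}.$$
*In particular, $\mathcal D_{1-p}/\mathcal R_{1-p}\to p^{-1/k}$ for both problems.*

**Theorem 4 (Growing number of rounds).** *Fix $p\in(0,1]$, and let $k=k(n)\to\infty$, possibly $k=\infty$. For both problems of Definition 2, $\mathcal R_{1-p}=(p+o(1))Q(n,k)$.*

### 1.2 Related work

**Fair division.** Woeginger and Sgall [WS07] proved a deterministic $\Omega(n\log n)$ bound for connected pieces. Edmonds and Pruhs [EP11] extended it to disconnected pieces and approximate fairness. Cseh and Fleiner [CF20] treated unequal shares and more general queries, and Farhadi and Hajiaghayi [FH18] treated chores. One-round protocols were studied in [BBKP14]. To our knowledge, the leading constant was not previously determined, even for $k=\infty$.

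For randomized protocols with connected pieces, Arndt, Pruhs, and Tran [APT26] proved a bound of $\log_3(n!)$. Theorem 4 raises this to the optimal $(1-o(1))n\log_2n$. Shah [Sha27] gave a randomized protocol with $O(n)$ expected queries and disconnected pieces. Hence for $k=\infty$, Theorem 1 needs determinism and Theorem 4 needs connectivity. Evaluations must also be counted, since $O(n)$ cuts suffice deterministically when evaluations are free [AIMP26].

**Parallel complexity.** The study of comparison problems in rounds goes back to Valiant [Val75]. Alon and Azar [AA88] proved a randomized $\Omega(kn^{1+1/k})$ bound for $k\le\log n$, which [BPR20] applies to rank queries and cake cutting.

**Randomized complexity.** The expected cost measures are due to Yao [Yao77]; see also [BBGM22]. The gap in Theorem 3 concerns a fixed number of rounds, and says nothing about the largest gap for fully adaptive algorithms.

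**Techniques.** Following [EP11], we bound the length of the piece that a single player must receive. Our use of Helly's theorem follows the standard proof of Rado's centerpoint theorem [Rad46]. The instances behind Theorems 3 and 4 modify those of [WS07]. The splitting step, and the use of first round answers as a coin, come from [BPR20].

## 2 Deterministic protocols

This section gives the statements that prove Theorems 1 and 2. Their proofs are in Appendix A.

### 2.1 Upper bound

**Proposition 1.** *For cake and for chores, $Q(n,k)$ prefix cuts in $k$ rounds suffice to find a connected proportional allocation. Also, $Q(n,k)$ queries suffice for $\mathrm{sort}_{n,k}$.*

Each round splits every group of players into $z$ or $z+1$ subgroups.

### 2.2 Lower bounds

For a given run, let $q_{it}$ be the number of queries to player $i$ in round $t$, and put $\Phi_i=\prod_t(q_{it}+1)$. The main step is an analogue of Kraft's inequality for prefix codes.

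**Proposition 2.** *Let $0<\varepsilon,\theta<1$. A deterministic protocol with general queries and finite worst case cost that always gives each player value at least $\varepsilon$ has a run with $\sum_i1/\Phi_i\le1/\theta$.*

A batch of $q$ general queries can split the cake into $2^q$ regions. However, it imposes only $q$ linear constraints on a valuation. By Helly's theorem, the adversary can answer so that the shortest piece guaranteed to be valuable shrinks by a factor of at most $q+1$. The constraints of a cut depend on its answer, and we handle this with a fixed point argument.

**Proposition 3.** *A protocol as in Theorem 2 with finite worst case cost has a run, on densities in $[1-\delta,1+\delta]$, with $\prod_i\Phi_i\ge n^n$.*

## 3 Randomized and distributional complexity

Theorem 3 follows from Propositions 4 and 5. Theorem 4 follows from Proposition 6 and from running the algorithm of Proposition 1 with probability $p$. The proofs are in Appendix B.

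Let $c$ be as in Theorem 3, and for finite $k$ put $\beta=kn(n/c)^{1/k}$.

### 3.1 Upper bounds

**Proposition 4.** *For fixed $k$ and $p$, we have $\mathcal R_{1-p}\le(p+o(1))\beta$ and $\mathcal D_{1-p}\le(p^{1-1/k}+o(1))\beta$.*

A randomized algorithm can decide whether to work before it asks anything. A deterministic one always pays for the first round, and can give up only afterwards. This difference produces the gap.

### 3.2 Lower bounds

**Proposition 5.** *For fixed $k$ and $p$, we have $\mathcal R_{1-p}\ge(p-o(1))\beta$ and $\mathcal D_{1-p}\ge(p^{1-1/k}-o(1))\beta$.*

Simply counting answers loses a factor of $e^{1/k}$, because $n!\approx(n/e)^n$. To recover it, we show that in the last round almost every player must be asked about her own rank. We then count the possibilities with Bregman's bound on perfect matchings.

**Proposition 6.** *For fixed $p$ and $k=k(n)\to\infty$, we have $\mathcal R_{1-p}\ge(p-o(1))Q(n,k)$.*

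## References

- [AA88] N. Alon, Y. Azar. The average complexity of deterministic and randomized parallel comparison-sorting algorithms. *SIAM J. Comput.*, 1988.
- [AIMP26] S. Arndt, S. Im, B. Moseley, K. Pruhs. No, cake cutting really is a piece of cake. arXiv:2606.07238.
- [APT26] S. Arndt, K. Pruhs, T. Tran. An $\Omega(n\log n)$ randomized lower bound for cutting a cake into proportionally fair pieces. arXiv:2605.21829.
- [BBGM22] S. Ben-David, E. Blais, M. Göös, G. Maystre. Randomised composition and small-bias minimax. *FOCS*, 2022.
- [BBKP14] E. Balkanski, S. Brânzei, D. Kurokawa, A. Procaccia. Simultaneous cake cutting. *AAAI*, 2014.
- [BPR20] S. Brânzei, D. Paparas, N. Recker. Searching, sorting, and cake cutting in rounds. arXiv:2012.00738.
- [Bre73] L. Bregman. Some properties of nonnegative matrices and their permanents. *Soviet Math. Dokl.*, 1973.
- [CF20] Á. Cseh, T. Fleiner. The complexity of cake cutting with unequal shares. *ACM Trans. Algorithms*, 2020.
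- [EP84] S. Even, A. Paz. A note on cake cutting. *Discrete Appl. Math.*, 1984.
- [EP11] J. Edmonds, K. Pruhs. Cake cutting really is not a piece of cake. *ACM Trans. Algorithms*, 2011.
- [FH18] A. Farhadi, M. Hajiaghayi. On the complexity of chore division. *IJCAI*, 2018.
- [Rad46] R. Rado. A theorem on general measure. *J. London Math. Soc.*, 1946.
- [Sha27] N. Shah. Proportional cake cutting in linear expected queries. arXiv:2612.40953.
- [Val75] L. Valiant. Parallelism in comparison problems. *SIAM J. Comput.*, 1975.
- [WS07] G. Woeginger, J. Sgall. On the complexity of cake cutting. *Discrete Optim.*, 2007.
- [Yao77] A. Yao. Probabilistic computations: toward a unified measure of complexity. *FOCS*, 1977.

## Roadmap to the appendix

Appendix A treats deterministic protocols, and Appendix B treats expected cost. In each, the supporting lemmas come after the main proofs. Appendix C states the classical results that we use.

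## A Appendix: Deterministic protocols

### A.1 Upper bound

**The splitting step.** Write $m_i(j)=\mathrm{Cut}_i(j/n)$ for $0<j<n$, and set $m_i(0)=0$ and $m_i(n)=1$. A *group* has slots $a+1,\dots,b$, a set of $b-a$ players, and an interval $I$ that contains $[m_i(a),m_i(b)]$ for each member $i$. Initially all players form one group, with $I=[0,1]$.

To split a group at $a=j_0<\dots<j_h=b$, ask each member for $m_i(j_1),\dots,m_i(j_{h-1})$. For $l=1,\dots,h-1$ in turn, let $G_l$ consist of the $j_l-j_{l-1}$ unchosen players with the smallest marks $m_i(j_l)$, breaking ties by index. Let $y_l$ be the largest of their marks. Let $G_h$ be the remaining players, and let $y_0,y_h$ be the ends of $I$.

Each $i\in G_l$ has $m_i(j_l)\le y_l$. She also has $y_{l-1}\le m_i(j_{l-1})$, by the invariant if $l=1$, and otherwise because she was passed over at step $l-1$. So $G_l$ with the interval $[y_{l-1},y_l]$ is a group. A group with one member gives her value at least $1/n$.

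For chores, maintain instead $I\subseteq[m_i(a),m_i(b)]$. Choose the largest marks, and let $y_l$ be the smallest chosen mark. Give $G_l$ the points of $I$ that exceed $y_1,\dots,y_{l-1}$ and, if $l<h$, are at most $y_l$. These intervals partition $I$, and the two comparisons above, reversed, preserve the invariant.

For sorting, a group consists of the items of ranks $a+1,\dots,b$. It is split by comparing each member with $j_1,\dots,j_{h-1}$.

In all three cases, a split into $h$ parts takes one round and $h-1$ queries per member.

**Proof of Proposition 1.** If $k=\infty$, use $k=s+1$, which gives the same $s$, $z$, and $Q$. Write $s=k(z-1)+a$ with $0\le a<k$. By Lemma 1, $P(s)=zB$ and $P(s+1)=(z+1)B$, where $B=z^{k-a-1}(z+1)^a$. So $n=zB+u$ with $0\le u<B$.

Partition the slots into $B$ consecutive blocks, $u$ of size $z+1$ and the rest of size $z$. Separate the blocks in $k-1$ rounds. Split every group into $z+1$ parts in $a$ of these rounds, and into $z$ parts in the others. This costs $s-(z-1)$ queries per player.

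The last round splits each block into singletons. The total is $ns+(z+1)u=Q(n,k)$. ∎

### A.2 Lower bounds

We use one adversary for both propositions. Fix $0<\lambda<1<M$, and let
$$\mathcal K=\Bigl\{v\in L^2[0,1]:\ \lambda\le v\le M\text{ a.e.},\ \textstyle\int v=1\Bigr\}.$$
This set is convex and weakly compact. All topological statements about $\mathcal K$ refer to the weak topology.

A *demand system with threshold $\theta>0$* is a collection of demands $g$. Each has a size $\|g\|\ge0$ and a closed convex set $F_g\subseteq\mathcal K$ of valuations that *meet* it. We require that:

1. some demand has size $0$;
2. every demand of size at most $\theta$ is met by some valuation;
3. for any $g,g'$, some $g''$ has $F_{g''}\subseteq F_g\cap F_{g'}$ and $\|g''\|\le\|g\|+\|g'\|$.

Lemma 3 below gives a run in which, for each player $i$, every demand of size at most $\theta/\Phi_i$ is met by a valuation consistent with all her answers. These valuations can be chosen separately for different players. So the output must be correct for each of them.

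**Proof of Proposition 2.** Take $\lambda=\varepsilon$ and $M=1/(1-\theta)$. A demand is a measurable set $S$. Its size is $|S|$, and $v$ meets it if $v=\varepsilon$ almost everywhere on $S$.

Property 1 holds for $S=\emptyset$, and property 3 holds by taking unions. For property 2, set $v=\varepsilon$ on $S$ and $v=(1-\varepsilon|S|)/(1-|S|)\in[1,M]$ elsewhere.

Consider the run from Lemma 3. If $|A_i|\le\theta/\Phi_i$, then some consistent valuation has $V_i(A_i)=\varepsilon|A_i|<\varepsilon$, a contradiction. Therefore $1\ge\sum_i|A_i|\ge\theta\sum_i1/\Phi_i$. ∎

**Proof of Theorem 1.** The upper bound is Proposition 1. For the lower bound, take the run from Proposition 2. Let $s_i$ be the number of queries to player $i$, and let $T=\sum_is_i$. Since $\Phi_i\le P(s_i)$, Lemma 1(b) gives
$$\frac1\theta\ \ge\ \sum_i\frac1{P(s_i)}\ \ge\ \frac n{P(s)}-\frac{T-ns}{(z+1)P(s)}.$$
Rearranging yields $T\ge Q(n,k)-(z+1)P(s)(1/\theta-1)$. Choose $\theta$ so close to $1$ that the subtracted term is less than $1$. Since $T$ is an integer, $T\ge Q(n,k)$. ∎

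**Proof of Proposition 3.** Take $\lambda=1-\delta$ and $M=1+\delta$. For a large integer $r$, put $\theta=1-(1-\delta)^r$. A demand is a measurable function $g:[0,1]\to[0,1+\delta]$, of size $\int g^r$. For chores, $v$ meets it if $v\ge g$. For cake, $v$ meets it if $v\le2-g$.

Property 1 holds for $g=0$, and property 3 holds by taking pointwise maxima. For property 2, suppose $\int g^r\le\theta$, and let $\bar g=\max(g,1-\delta)$. Then $\int\bar g^r\le1$, so $\int\bar g\le1$ by Jensen's inequality. Some convex combination $v$ of $\bar g$ and the constant $1+\delta$ lies in $\mathcal K$, and it satisfies $v\ge g$. The valuation $2-v\in\mathcal K$ meets the cake demand.

Consider the run from Lemma 3. If $T$ is the worst case cost, then $1\le\Phi_i\le2^T$, whatever $r$ is. So the numbers $u_i$ below tend to $1$ as $r\to\infty$, and the demands below are valid for large $r$.

*Chores.* Put $u_i=(\Phi_i/(\theta n))^{1/(r-1)}$. Suppose $|A_i|>u_i/n$, and choose $S\subset A_i$ of length $u_i/n$. The demand $\mathbf 1_S/u_i$ has size $\theta/\Phi_i$. A valuation meeting it has $V_i(A_i)>V_i(S)\ge1/n$, a contradiction. Since the pieces cover $[0,1]$, we get $\sum_iu_i\ge n$.

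*Cake.* Put $u_i=(\theta n/\Phi_i)^{1/(r+1)}$. Suppose $|A_i|<u_i/n$, and choose $S\supset A_i$ of length $u_i/n$. The demand $u_i\mathbf 1_S$ has size $\theta/\Phi_i$. A valuation meeting it has $V_i(A_i)<(2-u_i)u_i/n\le1/n$, a contradiction. Hence $\sum_iu_i\le n$.

As $r\to\infty$, we have $u_i=1\pm\frac1r\ln(\Phi_i/n)+o(1/r)$, with sign $+$ for chores and $-$ for cake. In both cases, $\sum_i\ln(\Phi_i/n)\ge-o(1)$. The product $\prod_i\Phi_i$ is an integer, so it is at least $n^n$ for large $r$. ∎

**Proof of Theorem 2.** Suppose the run from Proposition 3 makes $T$ queries. By Lemma 1(b),
$$n\ln n\le\sum_i\ln\Phi_i\le n\ln P(s)+(T-ns)\ln(1+1/z).$$
Since $P(s)\le n$, this gives $T\ge ns$. Lemma 1(c) and Proposition 1 complete the proof. ∎

### A.3 Lemmas for deterministic protocols

**Lemma 1.** *Let $j,j'\ge0$ be integers and put $z_j=\lfloor j/k\rfloor+1$, with $z_j=1$ if $k=\infty$.*

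*(a) If $k$ is finite and $j=k(z_j-1)+a$, then $P(j)=z_j^{k-a}(z_j+1)^a$. For all $k$, we have $P(j+1)/P(j)=1+1/z_j$.*

*(b) We have*
$$\frac1{P(j')}\ge\frac1{P(j)}-\frac{j'-j}{(z_j+1)P(j)},\qquad \ln P(j')\le\ln P(j)+(j'-j)\ln(1+1/z_j).$$

*(c) We have $ns\le Q(n,k)<n(s+1)$. For finite $k$, also $k(n^{1/k}-1)<s+1\le kn^{1/k}$.*

*Proof.* (a) If two factors differ by at least $2$, moving a unit from the larger to the smaller increases the product.

(b) By (a), the function $1/P$ has decreasing decrements $1/((z_j+1)P(j))$. The function $\ln P$ has nonincreasing increments $\ln(1+1/z_j)$.

(c) The inequality $n<P(s)(1+1/z)$ is equivalent to $(z+1)(n-P(s))<n$. For the last claim, use $s+1\le kz$ and $z^k\le n<P(s+1)\le(1+(s+1)/k)^k$. ∎

**Lemma 2 (One round).** *Fix $q$ general queries to one player. Let $\mathcal F$ be a nonempty family of closed convex subsets of $\mathcal K$, any $q+1$ of which, not necessarily distinct, have a common element. Then some closed convex set $\mathcal K'\subseteq\mathcal K$ intersects every member of $\mathcal F$, and all valuations in $\mathcal K'$ give the same answers.*

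*Proof.* Assume $q\ge1$, since otherwise $\mathcal K'=\mathcal K$ works. Let queries $1,\dots,h$ be the cuts, with sets $(B^j_t)_{0\le t\le\ell_j}$ and targets $\alpha_j$. Let the other queries evaluate $B^{h+1},\dots,B^q$. For $t$ in the box $X=\prod_{j\le h}[0,\ell_j]$, define
$$L_t(v)=\bigl(V(B^1_{t_1}),\dots,V(B^h_{t_h}),V(B^{h+1}),\dots,V(B^q)\bigr)\in[0,1]^q.$$
This map is linear and continuous in $v$, and each coordinate is $M$-Lipschitz in $t$. So it is jointly continuous.

Put $C(t)=\bigcap_{F\in\mathcal F}L_t(F)$. The sets $L_t(F)\subseteq\mathbb R^q$ are compact and convex, and any $q+1$ of them intersect. By Helly's theorem, $C(t)$ is nonempty. The graph of $C$ is closed, since it is the intersection of the compact sets $\{(t,L_t(v)):t\in X,\ v\in F\}$.

For $(t,u)\in X\times[0,1]^q$, let $\rho_j(t,u)$ be the point of $[0,\ell_j]$ closest to $t_j+\alpha_j-u_j$. Apply Kakutani's theorem to $(t,u)\mapsto\{\rho(t,u)\}\times C(t)$. We obtain $t=\rho(t,u)$ and $u\in C(t)$.

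Let $\mathcal K'=\{v\in\mathcal K:L_t(v)=u\}$. It is closed and convex, it intersects every $F\in\mathcal F$, and its members agree on the evaluations. For a cut $j$, there are three cases.

- If $u_j>\alpha_j$, then $t_j=\rho_j(t,u)$ forces $t_j=0$. This gives $u_j=0$, which is impossible.
- If $u_j<\alpha_j$, then $t_j=\ell_j$. Every member of $\mathcal K'$ reports that no cut exists.
- If $u_j=\alpha_j$, then every member answers $t_j$, because $v\ge\lambda>0$ makes the cut unique. ∎

**Lemma 3 (The adversary).** *Fix a demand system with threshold $\theta$, and a deterministic protocol with finite worst case cost on $\mathcal K^n$. The protocol has a run in which, for every $i$, each demand of size at most $\theta/\Phi_i$ is met by a valuation consistent with the answers of player $i$.*

*Proof.* Let $\Phi_i$ denote the product over the rounds played so far. We maintain a closed convex set $\mathcal K_i$ of valuations consistent with the answers of $i$. The invariant is that $\mathcal K_i\cap F_g\ne\emptyset$ whenever $\|g\|\le\theta/\Phi_i$. It holds initially for $\mathcal K_i=\mathcal K$, by property 2.

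Suppose player $i$ now receives $q$ queries. Consider the family
$$\mathcal F=\Bigl\{\mathcal K_i\cap F_g:\ \|g\|\le\frac{\theta}{(q+1)\Phi_i}\Bigr\}.$$
By property 3 and the invariant, any $q+1$ of its members intersect. Give the answers from Lemma 2, and replace $\mathcal K_i$ by $\mathcal K_i\cap\mathcal K'$. This restores the invariant.

By property 1, each $\mathcal K_i$ stays nonempty. So the run is always consistent with an input in $\mathcal K^n$, and it terminates. ∎

## B Appendix: Randomized and distributional complexity

### B.1 Upper bounds

**Proof of Proposition 4.** We first show that a group of size $m$ can be finished in $h$ rounds with at most $h(m/c)^{1/h}+1$ queries per member.

In each of the first $h-1$ rounds, split as evenly as possible into $\lceil(m/c)^{1/h}\rceil$ parts, or into singletons if there are too few members. The resulting groups have size at most $c(m/c)^{1/h}+1$. For cake, split them into singletons. For sorting, compare each member with every second rank of its group, which determines its rank. This proves the claim.

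Take $m=n$ and $h=k$, and run this algorithm with probability $p$. This bounds $\mathcal R_{1-p}$. Running it always bounds $\mathcal D_{1-p}$ when $k=1$.

Now let $k\ge2$, and fix an input distribution and $\eta>0$. In round 1, split evenly into $d=\lceil p^{1-1/k}(n/c)^{1/k}\rceil$ groups, each of size at most $m=\lceil n/d\rceil$. Call the resulting ordered partition of the players the *outcome*. The queries needed to finish the groups depend on round 1 only through the outcome. Call an outcome *heavy* if its probability exceeds $\eta$.

There are at most $1/\eta$ heavy outcomes. For each, start finishing its groups already in round 1, using all $k$ rounds. Abandon this work if a different outcome occurs. The total cost for heavy outcomes is $O(nm^{1/k}/\eta)=o(\beta)$, and the algorithm succeeds whenever one occurs.

Next, select other outcomes one at a time until the heavy and selected outcomes together have probability at least $p$. The selected ones have total probability at most $p+\eta$. On a selected outcome, finish in the remaining $k-1$ rounds. On all other outcomes that are not heavy, give up.

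Since $(m/c)^{1/(k-1)}=(p^{-1/k}+o(1))(n/c)^{1/k}$, the expected cost is at most
$$nd+(p+\eta)(k-1)p^{-1/k}n(n/c)^{1/k}+o(\beta)=\bigl(p^{1-1/k}+O(\eta)+o(1)\bigr)\beta.$$
This bound is uniform over distributions. Let $\eta\to0$. ∎

### B.2 Lower bounds

We reduce both problems to one model. There is a hidden permutation $\pi$ from players to ranks, with inverse $\sigma$. A *probe* $(i,j)$ answers "low" if $\pi(i)<j$ and "high" if $\pi(i)>j+1$. Otherwise it is a *hit*, and it reveals $\pi(i)$.

The probe $(i,j)$ *watches* $r$ if $r\le j\le r+c-1$. A boundary $r\in[n-1]$ is *covered* in a run if some probe to $\sigma(r)$ or $\sigma(r+1)$ watches $r$. A deterministic probe algorithm *solves* $\pi$ if it outputs $\pi$ and leaves at most $\sqrt n$ boundaries uncovered.

Let $q_{it}$ count the probes to player $i$ in round $t$. Put $T_t=\sum_iq_{it}$ and $T=\sum_tT_t$. The $q$ probes to one player in one round have at most $q+1$ joint answers without a hit, and at most $2q$ with a hit.

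Lemma 4 below supplies the hard distributions and the reduction to probes. Lemma 5 is the main counting bound.

**Proof of Proposition 5.** Fix $0<\varepsilon<p$, and put $p'=p-\varepsilon$ and $C=k/p'$. Run an algorithm with success probability at least $p$ on the distribution of Lemma 4. Apply Lemmas 4 and 5 for each fixing of the algorithm's coins and of the auxiliary bits $b$. For large $n$, with probability at least $p'$,
$$T>Cn^{1+1/k}\qquad\text{or}\qquad T_1\cdots T_k>(1-\varepsilon)n^{k+1}/c.\tag{1}$$
By the AM–GM inequality, (1) implies $T\ge(1-\varepsilon)\beta$. Hence $\mathcal R_{1-p}\ge p'(1-\varepsilon)\beta$.

For a deterministic algorithm, $T_1$ is constant. Its expected cost is therefore at least the minimum of $T_1+p'(T_2+\dots+T_k)$ over runs satisfying (1). In the first case of (1), this quantity is at least $p'T\ge\beta$. In the second case, AM–GM bounds it below by
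$$k\bigl((p')^{k-1}T_1\cdots T_k\bigr)^{1/k}\ge(p')^{1-1/k}(1-\varepsilon)\beta.$$
Let $\varepsilon\to0$. ∎

**Proof of Proposition 6.** Let $\kappa=\min(k,s)$. Since $n<P(s+1)\le2^{s+1}$, we have $\kappa\to\infty$. Fix $0<\varepsilon<1$, and let $m=\lfloor(1-\varepsilon)s\rfloor$. Using Fact 4, we count the permutations that a deterministic probe algorithm outputs correctly with at most $nm$ probes.

First specify the round in which each player is first hit, if she ever is. Listing these rounds takes at most $(k+1)^n$ options. Alternatively, marking the first hits among the at most $nm$ probes takes at most $\sum_{j\le n}\binom{nm}j\le(em)^n$ options. The better method takes at most $(e\kappa)^n$.

Then specify the answers. Player $i$ has at most $q_{it}+1$ options in each round before her first hit, at most $2q_{it}$ in that round, and one afterwards. By the second inequality of Lemma 1(b) with $j=m$, we have $\prod_{i,t}(q_{it}+1)\le P(m)^n$. So the count is at most $(2e\kappa P(m))^n$.

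We have $s/z\ge1/(1/k+1/s)\ge\kappa/2$ and $1+1/z\ge2^{1/z}$. Lemma 1(a) then gives
$$P(m)\le P(s)(1+1/z)^{-(s-m)}\le n\,2^{-\varepsilon\kappa/2}.$$
Since $\kappa2^{-\varepsilon\kappa/2}\to0$ and $n!\ge(n/e)^n$, the count is $o(n!)$.

By Lemma 4, an algorithm with success probability at least $p$ therefore makes more than $nm$ queries with probability at least $p-o(1)$. Finally, $nm=(1-\varepsilon-o(1))Q(n,k)$ by Lemma 1(c). Let $\varepsilon\to0$. ∎

### B.3 Lemmas for the expected cost bounds

**Lemma 4 (Reduction to probes).** *Each of the two problems has a distribution on inputs indexed by a uniform permutation $\pi$ and independent bits $b$, with the following property. Every deterministic algorithm $\mathcal A$ yields, for each $b$, a probe algorithm $\mathcal A_b$ that makes no more queries in any round. The first round of $\mathcal A_b$ does not depend on $b$, and*
$$\Pr[\mathcal A\text{ succeeds but }\mathcal A_b\text{ does not solve }\pi]\le2^{-\sqrt n/2}.$$

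*Proof.* **Sorting.** No bits are needed. The probe $(i,j)$ determines the answer to the rank query $(i,j)$.

Suppose $\mathcal A$ succeeds on $\pi$ with more than $\sqrt n$ uncovered boundaries. At least $\sqrt n/2$ of them are pairwise nonadjacent. At such a boundary $r$, neither $\sigma(r)$ nor $\sigma(r+1)$ is compared with $r$ or $r+1$. Swapping these two items, at any subset of the chosen boundaries, changes no answer received by $\mathcal A$.

So at least $2^{\sqrt n/2}$ permutations share this transcript, and $\mathcal A$ succeeds on only one of them. This proves the bound.

**Cake.** Let $b_1,\dots,b_{n-1}$ be uniform bits. Divide the cake into equal consecutive regions $X_0,\dots,X_n$, each worth $1/(n+1)$ to every player. On $X_0$ and $X_n$, all densities are constant.

For $0<j<n$, divide $X_j$ into six equal consecutive cells. A player of rank $r$ spreads her value for $X_j$ uniformly over a single cell:

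| Rank | $r<j$ | $r=j$ | $r=j+1$ | $r>j+1$ |
|---|---|---|---|---|
| Cell | $1$ | $2+2b_j$ | $3+2b_j$ | $6$ |

The answer to $\mathrm{Eval}_i(y)$ with $y\in X_j$ depends only on the cell of player $i$ in $X_j$. The same holds for $\mathrm{Cut}_i(\alpha)$ with $j<(n+1)\alpha\le j+1$. Queries concerning $X_0$ or $X_n$, and $\mathrm{Cut}_i(0)$, have known answers.

Thus, given $b$, each query can be answered with at most one probe $(i,j)$. The answer depends on $b$ only through $b_j$, and only if the probe hits. Let $\mathcal A_b$ simulate $\mathcal A$ and output each player's position in the left-to-right order of the pieces.

We claim that a connected proportional allocation determines both $\pi$ and $b$. Let its endpoints be $0=y_0<\dots<y_n=1$, and let $\tau(j)$ be the rank of the owner of the $j$-th piece.

Each piece is worth more than one region, so its interior contains one of the $n$ borders between regions. There are $n$ pieces, so each contains exactly one border, and $y_j\in X_j$.

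Let $\varphi_j(r)$ be the fraction of the value of $X_j$ that lies to the left of $y_j$, for the player of rank $r$. Proportionality for the $j$-th piece says that $\varphi_j(\tau(j))\ge\varphi_{j-1}(\tau(j))+1/n$. Hence for $0<j<n$,
$$\varphi_j(\tau(j))>0\qquad\text{and}\qquad\varphi_j(\tau(j+1))<1.\tag{2}$$
So in $X_j$, the cell of rank $\tau(j)$ is not to the right of the cell of rank $\tau(j+1)$.

If $\tau$ is not the identity, take the least $j$ with $\tau(j+1)\le j$. Then $\tau(j+1)\le j\le\tau(j)$, and the table contradicts the previous sentence. So $\tau$ is the identity. Now (2) places $y_j$ in the interior of the union of cells $2+2b_j$ and $3+2b_j$, which determines $b_j$. This proves the claim.

Finally, fix $\pi$. Flipping the bits at uncovered boundaries changes no answer. If a run has more than $\sqrt n$ uncovered boundaries, at least $2^{\sqrt n}$ vectors $b$ share its transcript. By the claim, $\mathcal A$ succeeds on at most one of them. This proves the bound. ∎

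**Lemma 5 (Counting solved permutations).** *Fix a finite $k$, $c\in\{1,2\}$, $C>0$, and $0<\varepsilon<1$. For a deterministic $k$-round probe algorithm, let $G$ be the set of solved permutations whose runs satisfy*
$$T\le Cn^{1+1/k}\qquad\text{and}\qquad T_1\cdots T_k\le(1-\varepsilon)n^{k+1}/c.$$
*Then $|G|=o(n!)$, uniformly over algorithms.*

*Proof.* Let $\eta\le1/10$ be the reciprocal of an integer, to be chosen below, and put $w=\eta^{-2}$. Call rounds $1,\dots,k-1$ *early*. In a given run, player $i$ is

- *near* if some early probe $(i,j)$ has $|\pi(i)-j|\le w$;
- *stray* if none of her probes in round $k$ watches $\pi(i)$.

We show that both types are rare, and then count the remaining permutations. Implicit constants may depend on $k$, $C$, and $\eta$.

**Step 1: Few players are near.** Let $N=\lceil\eta^3n\rceil$, and let $G_1\subseteq G$ consist of the permutations with at least $N$ near players. Describe such a permutation by specifying, in order:

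1. a set of $N$ near players;
2. all early answers;
3. the ranks of the chosen players;
4. the round $k$ answers of the other players.

These data determine all answers, and hence the output $\pi$.

A chosen player has at most $2w$ possible ranks. Indeed, either she was hit, or her rank is within $w$ of the largest index answered "high" or the smallest index answered "low", on the appropriate side.

Items 2 and 4 contribute $kn-N$ factors, each at most $3q_{it}+1$. Their average is $O(n^{1/k})$, by the bound on $T$. Fact 4 and AM–GM give
$$|G_1|\le2^n(2w)^N\bigl(O(n^{1/k})\bigr)^{kn-N}=e^{O(n)}\,n^{\,n-N/k}=o(n!).$$

**Step 2: Few players are stray.** Divide the ranks into *windows* of $w$ consecutive ranks, leaving fewer than $w$ ranks over. A window $[a,a+w-1]$ is *calm* if none of its players has an early probe with index in $[a-1,a+w-1]$. Every window that is not calm contains a near player.

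Rearranging players within calm windows changes no early answer. It therefore preserves all the probes, including those of round $k$, and the set of calm windows. These rearrangements partition the set of all permutations into classes. For a uniform member of one class, the orders within the calm windows are independent and uniform.

Fix a class, and let $r$ and $r+1$ lie in the same calm window. No early probe to a player of this window watches $r$. Let $x$ be the fraction of its players who have no round $k$ probe watching $r$. Then
$$\Pr[\sigma(r)\text{ is stray}]=x,\qquad\Pr[r\text{ is uncovered}]=\frac{x(xw-1)}{w-1}\ge x^2-\eta^2.$$
Since $x\le\eta+x^2/\eta$, the variable
$$Z_r=\mathbf 1[\sigma(r)\text{ is stray}]-\eta^{-1}\mathbf 1[r\text{ is uncovered}]$$
has mean at most $2\eta$.

Let $Z$ be the sum of $Z_r$ over all such $r$. Different windows make independent bounded contributions, so $\mathbb EZ\le2\eta n$ and $\operatorname{Var}Z=O(n)$. Apply Chebyshev's inequality in each class. The set $G_2$ of permutations with $Z>3\eta n$ has size $O(n!/n)$.

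Now let $\pi\in G\setminus(G_1\cup G_2)$, and let $S$ be its set of near or stray players. We bound $|S|$ by adding four counts.

- There are at most $\eta^3n$ near players.
- At most $w\eta^3n=\eta n$ players lie in windows that are not calm.
- At most $\eta^2n+w$ players hold a leftover rank or the last rank of a window.
- At most $3\eta n+\sqrt n/\eta$ other players are stray, since $Z\le3\eta n$ and $\pi$ is solved.

Thus $|S|\le5\eta n$ for large $n$.

**Step 3: Counting the rest.** Describe such a permutation by specifying the following, in order. Here $H$ denotes binary entropy.

1. The sets $S$ and $\pi(S)$. There are at most $4^{H(5\eta)n}$ options.
2. The early answers. In each round, a player outside $S$ has at most $q_{it}+1$ options, since a hit would make her near. A player in $S$ has at most $3(q_{it}+1)$.
3. The round $k$ answers of $S$, with at most $3(q_{ik}+1)$ options per player.
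4. The restriction of $\pi$ to the players outside $S$.

Again these data determine all answers, and hence $\pi$.

The object in item 4 is a perfect matching between $[n]\setminus S$ and $[n]\setminus\pi(S)$. It matches each player to a rank watched by one of her round $k$ probes. Player $i$ has $d_i$ such ranks available, where $1\le d_i\le cq_{ik}$.

By Stirling's formula, some $K=K(\eta)\ge1$ satisfies $(d!)^{1/d}\le(1+\eta)(d+K)/e$ for all $d\ge1$. By Bregman's theorem, item 4 therefore has at most
$$\prod_{i\notin S}\frac{(1+\eta)c}{e}\,(q_{ik}+K)$$
options.

Multiply the four bounds, and apply AM–GM over the players in each round. The product is at most
$$\Bigl[\Lambda(\eta)\,\frac ce\,\prod_{t=1}^k\Bigl(\frac{T_t}n+K\Bigr)\Bigr]^n,\qquad\text{where }\Lambda(\eta)=4^{H(5\eta)}(3^ke)^{5\eta}(1+\eta).$$
Since $T_t/n\le Cn^{1/k}$ for each $t$, expanding the product gives
$$\prod_t\Bigl(\frac{T_t}n+K\Bigr)\le\frac{T_1\cdots T_k}{n^k}+O(n^{1-1/k})\le(1-\varepsilon+o(1))\frac nc.$$
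We have $\Lambda(\eta)\to1$ as $\eta\to0$, so we can fix $\eta$ with $\Lambda(\eta)(1-\varepsilon)<1$. By Fact 4, for some constant $\gamma<1$ and all large $n$,
$$|G\setminus(G_1\cup G_2)|\le(\gamma n/e)^n\le\gamma^n\,n!.$$
Together with the bounds on $G_1$ and $G_2$, this proves the lemma. ∎

## C Classical results

**Fact 1 (Helly).** If any $q+1$ members, not necessarily distinct, of a nonempty family of compact convex subsets of $\mathbb R^q$ have a common point, then the whole family has a common point.

**Fact 2 (Kakutani).** Let $Y$ be a nonempty compact convex subset of a Euclidean space. Suppose $\Gamma$ maps each point of $Y$ to a nonempty convex subset of $Y$ and has a closed graph. Then $y\in\Gamma(y)$ for some $y\in Y$.

**Fact 3 (Bregman [Bre73]).** A bipartite graph with equal sides, whose left vertices have degrees $d_i\ge1$, has at most $\prod_i(d_i!)^{1/d_i}$ perfect matchings.

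**Fact 4 (Counting descriptions).** Suppose each element of a set $G$ is determined by a sequence of choices, where the options at each step depend only on earlier choices. If the product of the numbers of options along each of these sequences is at most $W$, then $|G|\le W$.

*Proof.* Make every choice uniformly at random. Each element of $G$ is produced with probability at least $1/W$, and these events are disjoint. ∎
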